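# Maximal Invariants for Arbitrary Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Data that is only used for prediction can be compressed down to a maximal invariant of the downstream tasks. This requires the augmentations that describe those tasks to come from an equivalence relation, which cropping, noise and captioning do not. We remove the requirement. For every source $X$, every random augmentation $A(X)$, and all $p,q>1$ with $1/p+1/q<1$, we construct a deterministic $M(X)$ of entropy at most $q\,I[X;A(X)]+O_{p,q}(1)$. On every task, under both log loss and squared loss, its excess risk is at most $p$ times that of $A(X)$. This is impossible when $1/p+1/q>1$. As a consequence, every set of tasks, however unstructured, is compressed near-optimally by an equivalence relation. The proof rests on a Cheeger inequality for mutual information.

## 1 Introduction

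An image that will only be classified need not be stored in full. Dubois et al. [1] made this precise. If all downstream tasks are invariant to an equivalence relation, it suffices to store the class of the input, called a *maximal invariant* $M(X)$. This one object is the best compressor and the hardest task. It is also deterministic, so it can be entropy coded one example at a time.

Real augmentations do not define useful equivalence relations. Different images can have the same crop, noisy version or caption, and chaining such coincidences can put all images in one class. Dubois et al. note this degeneracy for the image–text augmentation behind their main experiment [1, Appx. C]. Real tasks are also only approximately invariant: an augmentation makes them slightly harder.

We ask whether a maximal invariant still exists. We want one partition of the inputs that costs about as much as the information left by the augmentation, and that hurts each task about as little as the augmentation does. The difficulty is that the task may be chosen after the partition. Simulating the augmentation with a shared random seed works for each task on average, but any fixed seed may fail on some task.

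We show that such a partition always exists, and we find its worst-case cost. Excess risks are multiplied by $p$ and the rate by $q$, with the threshold at the conjugate exponents $1/p+1/q=1$. No constant depends on the source, the augmentation, or the number of tasks or labels. Our contributions are:

- We construct maximal invariants for all augmentations, with the optimal trade-off (Theorem 1).
- We show that equivalence relations attain the rate-distortion function of any set of tasks, up to the same trade-off (Corollary 2).
- We prove a Cheeger inequality for mutual information, which justifies the entropy bottleneck objective of [1] for arbitrary augmentations (Section 4).
- We give versions for classification error, including fixed-length codes (Section 5).

## 2 Rate-invariance background

A *task* $Y$ and a *representation* $Z$ are random variables drawn from $X$ through Markov kernels, independently given $X$. An augmentation $A(X)$ is a representation, possibly with values in another space. We write $R[Y\mid Z]$ for the Bayes risk of predicting $Y$ from $Z$, and $\Delta[Y\mid Z]=R[Y\mid Z]-R[Y\mid X]$ for the excess risk. For log loss and squared loss,

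$$\Delta_{\log}[Y\mid Z]=I[Y;X\mid Z],\qquad \Delta_{\rm sq}[Y\mid Z]=\mathbb E\big\|\mathbb E[Y\mid X]-\mathbb E[Y\mid Z]\big\|^2 .$$

We take these formulas as definitions, the second for square-integrable $Y$ in a Euclidean space. Information is measured in nats.

The distortion and rate of a set of tasks $\mathcal T$ are

$$D_{\mathcal T}[X,Z]=\sup_{Y\in\mathcal T}\Delta[Y\mid Z],\qquad Rate(\delta)=\inf\{I[X;Z]:D_{\mathcal T}[X,Z]\le\delta\}.$$

If $\mathcal T$ consists of all tasks invariant to an equivalence relation with maximal invariant $M$, then $Rate(\delta)=\max(0,H[M(X)]-\delta)$ under log loss [1]. Augmentations enter that theory through two assumptions:

$$M(A(X))=M(X)\qquad\text{and}\qquad X\perp A(X)\mid M(X).\tag{1}$$

Together they give $H[M(X)]=I[X;A(X)]$. We assume neither.

## 3 Maximal invariants without an equivalence relation

In this section we (i) relax the definition of a maximal invariant, (ii) determine when the relaxed object exists, and (iii) apply it to arbitrary sets of tasks. Proofs are in Appendices A and B.

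### 3.1 Approximate maximal invariants

We abbreviate $M(X)$ to $M$. The main example of $Z$ is $A(X)$.

**Definition 1.** A discrete function $M$ of $X$ with finite entropy is a *$(p,q,c)$-maximal invariant* for $Z$ if it has the following properties.

- *Invariance:* $H[M]\le q\,I[M;Z]+c$.
- *Maximality:* $\Delta[Y\mid M]\le p\,\Delta[Y\mid Z]$ for every task $Y$, under log loss and squared loss.

Invariance says that about a fraction $1/q$ of the information in $M$, or more, survives augmentation. It implies the rate bound $H[M]\le q\,I[X;Z]+c$. Maximality says that each task is hurt at most in proportion to its own lack of invariance. In particular, exactly invariant tasks are predicted losslessly. Under (1), the usual maximal invariant satisfies the definition with $p=q=1$ and $c=0$.

### 3.2 Existence and the optimal trade-off

**Theorem 1 (Maximal invariants).** *Let $p,q>1$ and $\varepsilon=1-1/p-1/q$.*

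*(a) If $\varepsilon>0$, every pair $(X,Z)$ with $I[X;Z]<\infty$ has a $(p,q,c)$-maximal invariant, where $c=C\varepsilon^{-2}\log^2(2/\varepsilon)$ and $C$ is universal.*

*(b) If $\varepsilon<0$, then for every $c$ there is a finite-valued pair $(X,Z)$ such that every $M$ with $H[M]\le q\,I[X;Z]+c$ violates maximality, under each of the two losses.*

For example, let $Z$ be a random caption of an image $X$. There is a deterministic image code of entropy at most $2.01\,I[X;Z]+O(1)$ whose excess risk, on every task, is at most twice that of the caption.

As in the exact theory, $M$ is also a hard task. Suppose a representation $W$ satisfies $\Delta_{\log}[Y\mid W]\le\lambda\,\Delta_{\log}[Y\mid Z]$ for the single task $Y=M$. Invariance then gives

$$I[X;W]\ \ge\ H[M]-\lambda H[M\mid Z]\ \ge\ (1-\lambda/p-\lambda\varepsilon)\,H[M]-\lambda c/q .$$

So for $\lambda<p$ and small $\varepsilon$, every compressor with guarantee $\lambda$ needs a constant fraction of $H[M]$, up to an additive constant. This comparison holds for each individual source and augmentation.

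### 3.3 Rate-invariance for arbitrary tasks

Theorem 1 also applies when $Z$ is a near-optimal stochastic compressor. Define

$$Rate_{\sim}(\delta)=\inf\{H[M]: M\text{ is a discrete function of }X,\ D_{\mathcal T}[X,M]\le\delta\}.$$

**Corollary 2 (Rate-invariance for any tasks).** *Let $1/p+1/q<1$. For every source, every set of tasks, every $\delta\ge0$ and either loss,*

$$Rate(p\delta)\ \le\ Rate_{\sim}(p\delta)\ \le\ q\,Rate(\delta)+c,$$

*with $c$ as in Theorem 1. If $1/p+1/q>1$, no constant $c$ makes the upper bound hold in general.*

Thus invariance, which is an assumption in [1], can always be arranged. Declare $x\sim x'$ when $M(x)=M(x')$. Under log loss, each $Y\in\mathcal T$ is then within $p\delta$, in expected KL divergence, of the exactly invariant task with conditional law $P(Y\mid M(x))$. The classes can be stored with an ordinary prefix code, without blocks or randomness.

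## 4 Unsupervised construction of maximal invariants

Our construction starts from the label-free objective

$$\min_M\ H[M]-\beta\,I[M;Z].\tag{2}$$

This is the deterministic information bottleneck [3]. It is also the population objective behind the VIC and BINCE compressors of [1], for deterministic encoders and with the two views exchanged.

### 4.1 Indivisible classes and a Cheeger inequality

Call $(X,Z)$ *$\kappa$-indivisible* if $I[G;Z]\le\kappa H[G]$ for every finite-valued function $G$ of $X$. Each class of a minimizer of (2) is $1/\beta$-indivisible, since otherwise splitting it would lower the objective. This condition concerns only noiseless labels. The next theorem extends it to noisy ones.

**Theorem 3 (Cheeger inequality for mutual information).** *Let $0<\kappa\le1/9$. Suppose $I[G;Z]\le\kappa H[G]$ for every binary function $G$ of $X$. Then every finite-valued task satisfies*

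$$I[Y;Z]\le700\,\kappa\log(1/\kappa)\ I[Y;X].$$

**Corollary 4.** *Let $I[X;Z]<\infty$ and $\beta\ge\beta_0:=20000$. Then a $\big(1+1400\tfrac{\log\beta}{\beta},\ \beta,\ 0\big)$-maximal invariant exists, and every minimizer of (2) is one.*

By Theorem 1(b), the factor $1+O(\log\beta/\beta)$ cannot be lowered below $1+1/(\beta-1)$.

### 4.2 Reaching the optimal trade-off

Objective (2) alone does not give Theorem 1. Let $X$ be a uniform vertex of an $n$-cycle and $Z$ a random incident edge. A function $G$ with $j\ge2$ values cuts at least $j$ edges, so $H[G\mid Z]\ge(j/n)\log2\ge H[G]/n$. The constant function therefore minimizes (2) when $\beta$ is conjugate to $n$. But it multiplies the excess squared loss of $Y=\cos(2\pi X/n)$ by $1/\sin^2(\pi/n)$, which is of order $n^2$.

We repair this in three steps.

1. Partition the inputs into $1/q$-indivisible classes.
2. Within each class, build a *stochastic* representation $U$ with the right guarantee for all tasks. It carries only a bounded amount of information. Otherwise, simulating it and fixing the seed would split the class profitably.
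3. Apply Corollary 4 to $(X,U)$. Its large factor $\beta$ now multiplies only a constant.

## 5 Classification error

**What happens for noiseless labels?** Let $Y$ be a finite-valued function of $X$, and let $\mathrm{err}[Y\mid W]$ be its Bayes error from $W$. Any posterior $\pi$ satisfies $1-\max_y\pi_y\le1-\|\pi\|^2\le2(1-\max_y\pi_y)$. Encoding $Y$ as a one-hot vector gives

$$\mathrm{err}[Y\mid W]\le\Delta_{\rm sq}[Y\mid W]\le2\,\mathrm{err}[Y\mid W].\tag{3}$$

So the $M$ of Theorem 1 satisfies $\mathrm{err}[Y\mid M]\le2p\,\mathrm{err}[Y\mid Z]$, for any number of classes.

**Can the code have a fixed length?** Yes, if the randomized code that it replaces does.

**Theorem 5.** *Let $Z=(\omega,e(X,\omega))$, where $\omega$ is a seed independent of $X$ and $e$ is a $b$-bit message. For $0<\eta\le1/2$, there is a deterministic $M$ of at most $\beta_0b+\log_2\log(1/\eta)+3$ bits such that*

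$$\mathrm{err}[Y\mid M]\le4\,\mathrm{err}[Y\mid Z]+\eta$$

*for every finite-valued function $Y$ of $X$.*

**What happens for arbitrary label noise?** A purely multiplicative guarantee is then impossible. An additive slack $\eta$ costs a factor of order $\log(1/\eta)$ in rate, and this order is tight.

**Theorem 6.** *Let $p>1$ and $0<\eta\le1/2$.*

*(a) For every $k$ and every $(X,Z)$ with $I[X;Z]<\infty$, there is an $M$ with $H[M]\le C_p\,k\log(1/\eta)\,I[X;Z]$ such that*

$$\Delta[Y\mid M]\le p\,\Delta[Y\mid Z]+\eta\tag{4}$$

*for every task and every $[0,1]$-valued loss with at most $k$ actions.*

*(b) For all sufficiently small $\eta$ and every $n\ge1$, there is a pair with $I[X;Z]\le n\log(2p)$ for which (4), for binary tasks under 0–1 loss, forces $H[M]\ge\frac n4\log(1/\eta)$.*

## 6 Related work

**Compression for many tasks.** Beyond [1], the closest work is by Hu et al. [4]. For noiseless binary tasks of dual VC dimension $d^*$, they greedily select task labels and obtain a deterministic code with error $\delta$ and length $O(d^*\log(1/\delta))$. This matches the known worst-case bound with shared randomness. Theorem 5 recovers their length bound from the randomized one, though not their explicit encoder, and it compares the two kinds of code for each class and each source. Tang et al. [5] study stochastic encoders for finitely many tasks, and Stiles and Wornell [6] study average loss over Gaussian tasks. Bansal et al. [7] separate stochastic from deterministic summaries for a single inference problem.

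**Approximate invariance.** Spectral analyses of contrastive learning [8, 9] allow general augmentations. They control the dimension of real-valued features rather than their bit-rate. Exact invariance, $H[M\mid Z]=0$, is the setting of Gács–Körner common information [10].

**Techniques.** The best constant in Theorem 3 is the strong data processing constant [11, 12]. We know of no earlier dimension-free bound on it in terms of Boolean functions. The variance step of its proof parallels the converse to the expander mixing lemma [13]. Refining until a potential stops increasing is a standard argument, with entropy versions in [4, 14]. The proof of Theorem 5 adapts density-restoring partitions [15]. That of Theorem 6 uses the dual form of strong data processing [11] and a doubling argument in the style of [16]. Our only nonelementary tool is the strong functional representation lemma [2].

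## 7 Discussion and Outlook

Maximal invariants do not need exact symmetry. Every augmentation has one, and so does every set of tasks, at a cost governed by $1/p+1/q=1$.

There are several limitations. First, our results assume a known distribution and unrestricted encoders, and we give no efficient algorithm. Second, they concern Bayes risk, so they do not say how easy the code is to learn from. Third, the constants other than $p$ and $q$ are large and unoptimized. Finally, we do not settle the critical line itself. There, taking $\varepsilon$ of order $I^{-1/3}$ in Theorem 1 gives entropy $qI+O_p(I^{2/3}\log^2I)$ for large $I=I[X;Z]$. We do not know whether a bounded additive term suffices.

## References

[1] Y. Dubois, B. Bloem-Reddy, K. Ullrich, C. J. Maddison. Lossy compression for lossless prediction. *NeurIPS*, 2021.

[2] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

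[3] D. J. Strouse, D. J. Schwab. The deterministic information bottleneck. *Neural Computation*, 2017.

[4] L. Hu, A. Jayant, P. Li, P. Okoroafor, A. Shetty. Communication complexity of universal features. arXiv:2610.27402.

[5] D. Tang et al. Minimax universal encoder libraries. arXiv:2612.48516.

[6] N. Stiles, G. W. Wornell. Optimal multitask representations under a rate constraint: an information bottleneck analysis. arXiv:2610.30493.

[7] V. Bansal, P. Sharma Poudel, J. G. Scott. Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703.

[8] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

[9] D. D. Johnson, A. El Hanchi, C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.

[10] P. Gács, J. Körner. Common information is far less than mutual information. *Probl. Control Inf. Theory*, 1973.

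[11] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

[12] V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

[13] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

[14] T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.

[15] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[16] S. Aida, D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.

# Appendix

## A Preliminaries

### A.1 Notation and assumptions

All spaces are standard Borel and all functions are measurable. Separately introduced tasks and representations are independent given $X$. To work *within a class* is to condition on it, which leaves every kernel unchanged. We use the standard continuity of mutual information along increasing sequences of $\sigma$-algebras.

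Let $d(s,t)=s\log(s/t)-s+t$. For bounded $g\ge0$, define

$$\operatorname{Ent}g=\mathbb E\,d(g,\mathbb Eg)=\sup\{\mathbb E[g\psi]:\mathbb Ee^{\psi}\le1\}.\tag{5}$$

By the variational formula, $\operatorname{Ent}$ is positively homogeneous and subadditive over sums and integrals. Also $\operatorname{Ent}g\le\operatorname{Var}g/\mathbb Eg$.

### A.2 Basic facts

For a finite-valued task, $\Delta_{\log}[Y\mid U]=H[Y\mid U]-H[Y\mid X]$. Hence

$$\Delta_{\log}[Y\mid U]-I[Y;Z\mid U]=\Delta_{\log}[Y\mid U,Z]\le\Delta_{\log}[Y\mid Z],$$

and therefore

$$I[Y;Z\mid U]\le\gamma\,I[Y;X\mid U]\quad\Longrightarrow\quad(1-\gamma)\,\Delta_{\log}[Y\mid U]\le\Delta_{\log}[Y\mid Z].\tag{6}$$

**Lemma 7 (Strong functional representation [2, Theorem 1]).** *If $r=I[X;U]<\infty$, there are a random $\omega$ independent of $X$ and a function $g$ such that $(X,g(X,\omega))$ has the law of $(X,U)$ and $H[g(X,\omega)\mid\omega]\le r+\log(r+1)+4$.*

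The original statement is in bits and implies this one in nats.

**Lemma 8.** *If $\Delta_{\log}[Y\mid W]\le p\,\Delta_{\log}[Y\mid Z]$ for all finite-valued tasks, then $\Delta[Y\mid W]\le p\,\Delta[Y\mid Z]$ for all tasks and both losses.*

*Proof.* For log loss, take finite quantizations of $Y$ that increase to its $\sigma$-algebra.

For squared loss, let $f$ be bounded. For small $t$, let $Y_t\in\{\pm1\}$ satisfy $\mathbb E[Y_t\mid X]=tf(X)$. Expanding the binary entropy gives

$$\Delta_{\log}[Y_t\mid Z]=\tfrac{t^2}{2}\,\mathbb E\operatorname{Var}(f(X)\mid Z)+O(t^4),$$

and likewise for $W$. So $\mathbb E\operatorname{Var}(f\mid W)\le p\,\mathbb E\operatorname{Var}(f\mid Z)$. This extends to $f\in L^2$ by continuity. Sum it over the coordinates of $\mathbb E[Y\mid X]$. ∎

## B Proofs

### B.1 Refining until saturation

Objective (2) need not have a minimizer on an infinite space. The following lemma provides a substitute, for deterministic and stochastic encoders.

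**Lemma 9.** *Let $I[X;Z]<\infty$ and $\kappa>0$. Let $\mathcal V$ be either the finite-valued functions of $X$ or all finite-valued representations. There is a sequence $U=(V_1,V_2,\dots)$ in $\mathcal V$, with prefixes $U_n$, such that:*

*(i) $\kappa I[U_n;X]\le I[U_n;Z]$ for every $n$, and $\kappa I[U;X]\le I[U;Z]$;*

*(ii) $I[V;Z\mid U]\le\kappa I[V;X\mid U]$ for every $V\in\mathcal V$.*

*In the deterministic case, $U$ is almost surely discrete, $\kappa H[U]\le I[U;Z]$, and $(X,Z)$ is $\kappa$-indivisible within each class of $U$.*

*Proof.* Put $J(W)=I[W;Z]-\kappa I[W;X]$. By data processing, $J\le I[X;Z]$. Start from a constant $U_0$. Choose $V_{n+1}$ so that

$$J(U_{n+1})\ge J(U_n)\qquad\text{and}\qquad J(U_{n+1})\ge\sup_{V\in\mathcal V}J(U_n,V)-\tfrac1{n+1}.$$

This is possible because $\mathcal V$ contains the constants. Then $J(U_n)\ge0$, so $I[U_n;X]\le I[X;Z]/\kappa$.

For fixed $V$, continuity gives $J(U_n)\to J(U)$ and $J(U_n,V)\to J(U,V)$, with all terms finite. Hence $J(U)\ge0$ and $J(U,V)\le J(U)$. The first inequality completes (i). The second is (ii), by the chain rule.

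In the deterministic case, $H[U_n]=I[U_n;X]$ is bounded. The probability of the $U_n$-class of $x$ decreases to the probability $m(x)$ of its $U$-class. By monotone convergence, $\mathbb E[-\log m(X)]=\lim H[U_n]<\infty$. So $U$ is almost surely discrete and $H[U]=I[U;X]$. Finally, apply (ii) to a function that equals $G$ on one class and is constant elsewhere. ∎

### B.2 Theorem 3: the Cheeger inequality

Write $Kf=\mathbb E[f(X)\mid Z]$ and $\theta=9\kappa\le1$. We prove that every bounded $f\ge0$ satisfies

$$\operatorname{Ent}(Kf)\le76\,\theta\log(e/\theta)\operatorname{Ent}f\le700\,\kappa\log(1/\kappa)\operatorname{Ent}f.\tag{7}$$

Summing (7) over $f_y=P(Y=y\mid X)$ gives the theorem, because $I[Y;X]=\sum_y\operatorname{Ent}f_y$ and $I[Y;Z]=\sum_y\operatorname{Ent}(Kf_y)$.

**Step 1: indicators.** Let $\mu=P(X\in S)\in(0,1/2]$ and $g=K1_S\in[0,1]$. By hypothesis,

$$\operatorname{Ent}g\le I[1_S(X);Z]\le\kappa\mu\,(1+\log(1/\mu))\le\theta\mu\,d(1,\mu).\tag{8}$$

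With $L=\log(1/\mu)$, the last inequality reads $1+L\le9(L-1+e^{-L})$. It holds at $L=\log2$, and the right side grows faster from there.

Let $\Phi$ be smooth and convex on $[0,1]$, with $t\Phi''(t)$ nondecreasing. Put

$$B(t)=\Phi(t)-\Phi(\mu)-\Phi'(\mu)(t-\mu),\qquad\lambda=B(1)/d(1,\mu),\qquad F(t)=\lambda d(t,\mu)-B(t).$$

We claim that $F\ge0$ on $[0,1]$. We have $F(\mu)=F'(\mu)=F(1)=0$ and $F''(t)=(\lambda-t\Phi''(t))/t$. By Taylor's formula, $\lambda$ is a weighted average of $t\Phi''(t)$ over $[\mu,1]$. So for some $t_0\in[\mu,1]$, the function $F$ is convex on $[0,t_0]$ and concave on $[t_0,1]$. On the first interval it lies above its tangent at $\mu$, which is zero. On the second it is nonnegative at both ends. This proves the claim.

Taking expectations and using (8) gives

$$\mathbb E\Phi(g)-\Phi(\mu)\le\theta\mu\,B(1).$$

The choice $\Phi(t)=t^2$ yields

$$\operatorname{Var}(K1_S)\le\theta\,P(X\in S).\tag{9}$$

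By taking complements, (9) holds for every $S$.

For $a>0$, the choice $\Phi(t)=(t+a)\log(t+a)$ has $B(1)=d(1+a,\mu+a)\le d(1+a,a)\le\log(1+1/a)$. Hence, when $P(X\in S)\le1/2$,

$$\operatorname{Ent}(K1_S+a)\le\theta\,P(X\in S)\log(1+1/a).\tag{10}$$

**Step 2: variances.** Let $v\ge0$ be bounded. Put $g_t=K1_{\{v>t\}}$ and $\mu_t=P(v>t)$. Then

$$\operatorname{Var}(Kv)=2\iint_{0<s<t}\operatorname{Cov}(g_s,g_t)\,ds\,dt,\qquad\mathbb Ev^2=2\int_0^\infty t\mu_t\,dt.$$

For $s<\theta t$, use $\operatorname{Cov}(g_s,g_t)\le\mathbb Eg_t=\mu_t$. This region contributes at most $\theta\,\mathbb Ev^2$.

For $\theta t\le s<t$, Cauchy–Schwarz and (9) give

$$2\operatorname{Cov}(g_s,g_t)\le2\theta\sqrt{\mu_s\mu_t}\le\theta\Big(\frac st\mu_s+\frac ts\mu_t\Big).$$

Integrate the first term in $t$ first, and the second in $s$ first. Each contributes $\frac\theta2\log(1/\theta)\,\mathbb Ev^2$. Thus $\operatorname{Var}(Kv)\le\theta\log(e/\theta)\,\mathbb Ev^2$. Splitting a bounded $u$ into positive and negative parts gives

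$$\operatorname{Var}(Ku)\le2\theta\log(e/\theta)\,\mathbb Eu^2.\tag{11}$$

**Step 3: entropies.** By homogeneity, assume $\mathbb Ef=1$. For $t\ge0$ we have $d(t,1)\le4d(1+t,2)$. Indeed, the right side minus the left is convex on $[1/3,\infty)$ with a double zero at $1$. It is concave on $[0,1/3]$ and equals $3-4\log2>0$ at $0$. Therefore $\operatorname{Ent}(Kf)\le4\operatorname{Ent}(1+Kf)$.

Put $f_1=\min(f,2)$. We distribute the added constant over the level sets of $f$:

$$1+f=\big(f_1+\tfrac12\big)+\int_2^\infty\big(1_{\{f>t\}}+t^{-2}\big)\,dt.$$

Apply $K$ and use subadditivity. For the first term, (11) and $(\min(t,2)-1)^2\le4d(t,1)$ give

$$\operatorname{Ent}\big(Kf_1+\tfrac12\big)\le2\operatorname{Var}\big(K(f_1-1)\big)\le16\,\theta\log(e/\theta)\operatorname{Ent}f.$$

For $t\ge2$ we have $P(f>t)\le1/2$ and $\log(1+t^2)\le3\log t$. By (10), the integral contributes at most

$$3\theta\int_2^\infty P(f>t)\log t\,dt\le3\theta\,\mathbb E\,d(f,1)=3\theta\operatorname{Ent}f,$$

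where we used that $\log t$ is the derivative of $d(t,1)$. Adding the two bounds and multiplying by $4$ proves (7). ∎

### B.3 Corollary 4: the entropy bottleneck

Take $M$ from the deterministic case of Lemma 9 with $\kappa=1/\beta$. Then $H[M]\le\beta I[M;Z]$ and every class is $1/\beta$-indivisible. A minimizer of (2) has the same two properties, by comparison with the constant function and with its own refinements.

Apply Theorem 3 within each class and average. For finite-valued $Y$, this gives $I[Y;Z\mid M]\le\gamma I[Y;X\mid M]$ with $\gamma=700(\log\beta)/\beta\le1/2$. Since $1/(1-\gamma)\le1+2\gamma$, maximality follows from (6) and Lemma 8. ∎

### B.4 Theorem 1 and Corollary 2: the optimal trade-off

The main step is that an indivisible pair can be handled at constant cost, however large $I[X;Z]$ is.

**Proposition 10.** *Let $\varepsilon=1-1/p-1/q>0$. Suppose $(X,Z)$ is $1/q$-indivisible and $I[X;Z]<\infty$. Then some function $M_1$ of $X$ satisfies $H[M_1]\le C\varepsilon^{-2}\log^2(2/\varepsilon)$ and $\Delta_{\log}[Y\mid M_1]\le p\,\Delta_{\log}[Y\mid Z]$ for all finite-valued tasks.*

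*Proof.* Take $U$ from the stochastic case of Lemma 9, with $\kappa=1/q+\varepsilon/2$. Every finite-valued task belongs to $\mathcal V$. So part (ii) and (6) give

$$(1/p+\varepsilon/2)\,\Delta_{\log}[Y\mid U]\le\Delta_{\log}[Y\mid Z].\tag{12}$$

Next we bound $r_n=I[U_n;X]$. Realize $U_n$ as $g(X,\omega)$ using Lemma 7, with $\omega$ independent of $(X,Z)$. This preserves the law of $(X,Z,U_n)$. For each fixed $\omega$, indivisibility applies to the finite-valued function $g(\cdot,\omega)$. Together with part (i) of Lemma 9, this gives

$$\Big(\frac1q+\frac\varepsilon2\Big)r_n\le I[U_n;Z]\le I[U_n;Z\mid\omega]\le\frac1qH[U_n\mid\omega]\le\frac{r_n+\log(r_n+1)+4}{q}.$$

The second inequality uses the independence of $\omega$ and $Z$. Hence $\varepsilon r_n/2\le\log(r_n+1)+4$. Using $\log x\le\varepsilon x/4+\log(4/\varepsilon)-1$ and letting $n\to\infty$, we obtain

$$I[U;X]\le\frac4\varepsilon\Big(5+\log\frac1\varepsilon\Big).\tag{13}$$

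Finally, choose $\beta\ge\beta_0$ with $1400(\log\beta)/\beta\le\varepsilon/2$ and $\beta=O(\varepsilon^{-1}\log(2/\varepsilon))$. Apply Corollary 4 to $(X,U)$ to obtain $M_1$. Its entropy is at most $\beta I[U;X]$, which has the required size by (13). By (12),

$$\Delta_{\log}[Y\mid M_1]\le(1+\varepsilon/2)\,\Delta_{\log}[Y\mid U]\le\frac{1+\varepsilon/2}{1/p+\varepsilon/2}\,\Delta_{\log}[Y\mid Z]\le p\,\Delta_{\log}[Y\mid Z].\qquad∎$$

*Proof of Theorem 1(a).* Take $M_0$ from the deterministic case of Lemma 9 with $\kappa=1/q$. Each class is $1/q$-indivisible. The mutual information within it is finite, because $I[X;Z\mid M_0]\le I[X;Z]$. Define $M_1$ within each class by Proposition 10, and set $M=(M_0,M_1)$. Then

$$H[M]\le H[M_0]+c\le q\,I[M_0;Z]+c\le q\,I[M;Z]+c.$$

Averaging over the classes gives, for every finite-valued task,

$$\Delta_{\log}[Y\mid M]\le p\,\Delta_{\log}[Y\mid M_0,Z]\le p\,\Delta_{\log}[Y\mid Z].$$

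Lemma 8 completes the proof. ∎

*Proof of Theorem 1(b).* Choose $\alpha$ with $1-1/q<\alpha<1/p$, and put $\sigma=1-q(1-\alpha)>0$. Let $X$ be uniform on $N$ points. Let $Z$ be an erasure symbol with probability $\alpha$, and $X$ otherwise. Then $I[X;Z]=(1-\alpha)\log N$.

Put $j=\lfloor\sigma N/6\rfloor$. Let $\mathcal T$ consist of the binary tasks that equal $1$ on $j$ points, equal $0$ on $j$ others, and are a fair coin elsewhere. Fix either loss. All these tasks have the same excess risk $\Delta_0>0$ from a constant representation. Their excess risk from $Z$ is $\alpha\Delta_0$.

Suppose $H[M]\le q\,I[X;Z]+c=(1-\sigma)\log N+c$. Each singleton class contributes $(\log N)/N$ to $H[M]$. So for large $N$, at least $\sigma N/2$ points lie in larger classes. At least two thirds of these can be paired within their classes, which gives $j$ disjoint pairs.

Label the two points of each pair $1$ and $0$. The resulting $Y\in\mathcal T$ is independent of $M$. Hence $\Delta[Y\mid M]=\Delta_0>p\alpha\Delta_0=p\,\Delta[Y\mid Z]$. ∎

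*Proof of Corollary 2.* The lower bound holds because $I[X;M]=H[M]$. For the upper bound, apply Theorem 1(a) to each $Z$ with $D_{\mathcal T}[X,Z]\le\delta$ and $I[X;Z]<\infty$, and take the infimum. For the last claim, use the set $\mathcal T$ above with $\delta=\alpha\Delta_0$. ∎

### B.5 Theorem 5: fixed-length codes

Let $Q$ be the law of $\omega$ paired with an independent uniform $b$-bit string. Put $\kappa=1/\beta_0$. For a set $S$ of inputs with $P(S)>0$, define

$$D(S)=\mathrm{KL}\big(P(Z\mid X\in S)\,\|\,Q\big)\in[0,b\log2],\qquad F(S)=D(S)+\kappa\log P(S).$$

Given $S_0$, choose $S_{n+1}\subseteq S_n$ with $F(S_{n+1})\ge F(S_n)$ and $F(S_{n+1})\ge\sup_{S\subseteq S_n}F(S)-1/(n+1)$. Since $F(S_n)\ge F(S_0)$, the intersection $S_*$ satisfies $P(S_*)\ge2^{-\beta_0b}P(S_0)$. Convexity of KL divergence gives

$$D(S_n)\le D(S_*)+b\log2\cdot P(S_n\setminus S_*)/P(S_n).$$

Therefore $F(S_*)\ge\lim F(S_n)\ge F(S)$ for every $S\subseteq S_*$.

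Let $G$ partition $S_*$ into finitely many sets $E_i$, with conditional probabilities $\mu_i$. Within $S_*$,

$$I[G;Z]=\sum_i\mu_i\big(D(E_i)-D(S_*)\big)\le\kappa\sum_i\mu_i\log(1/\mu_i).$$

So $S_*$ is $\kappa$-indivisible.

Starting from the whole space, remove such a set repeatedly. After $\lceil2^{\beta_0b}\log(1/\eta)\rceil$ rounds, the remainder has probability at most $\eta$. Let $M$ index the removed sets and the remainder. It takes at most $4\cdot2^{\beta_0b}\log(1/\eta)$ values, which gives the stated length.

Within a removed set, Theorem 3, (6) and Lemma 8 show that a constant representation has at most twice the excess squared loss of $Z$. By (3), it has at most four times the error. The remainder adds at most $\eta$. ∎

### B.6 Theorem 6: bounded losses

*Proof of (a).* Put $s=1-p^{-1/2}$ and $m=\lceil2ks^{-3}\log(1/\eta)\rceil$. Let $Z^m=(Z_1,\dots,Z_m)$ consist of copies of $Z$, independent given $X$. Take $M$ from the deterministic case of Lemma 9 for $(X,Z^m)$, with $\kappa=1/\beta_0$. Then $H[M]\le\beta_0I[X;Z^m]\le\beta_0m\,I[X;Z]$.

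Work within one class, and let $K$ now condition on $Z^m$. By (7), $\operatorname{Ent}(Kf)\le\frac12\operatorname{Ent}f$. For a bounded function $\psi$ of $Z^m$, put $w=\mathbb E[\psi\mid X]$ and $f=e^{2w}/\mathbb Ee^{2w}$. By (5),

$$\mathbb E[fw]=\mathbb E[\psi\,Kf]\le\tfrac12\operatorname{Ent}f+\log\mathbb Ee^\psi.$$

Since $\operatorname{Ent}f=2\mathbb E[fw]-\log\mathbb Ee^{2w}$, this says

$$\log\mathbb Ee^{2w}\le2\log\mathbb Ee^\psi.\tag{14}$$

Fix a task and a loss. Let $\ell(x,a)\in[0,1]$ be the regret of action $a$ at $x$, relative to the best action at $x$. Let $g$ be a Bayes rule from $Z$ under the original source. Put $\pi_a(x)=P(g(Z)=a\mid X=x)$, and let $\bar\pi_a$ be its mean within the class.

The function $u(\lambda)=-\log\mathbb Ee^{-\lambda\pi_a}$ is concave, with $u(0)=0$ and $u'(0)=\bar\pi_a$. For $0<\lambda\le m$, take $\psi=-\frac\lambda m\sum_i1\{g(Z_i)=a\}$. Then $w=-\lambda\pi_a$, and

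$$\mathbb E[e^\psi\mid X]=\big(1-\pi_a(1-e^{-\lambda/m})\big)^m\le\exp\Big(-\lambda\big(1-\tfrac\lambda{2m}\big)\pi_a\Big).$$

By (14) and concavity, $u(2\lambda)\ge2(1-\frac\lambda{2m})u(\lambda)$. Applying this at $\lambda/2,\lambda/4,\dots$ gives $u(\lambda)\ge\lambda\bar\pi_a(1-\frac\lambda{2m})$. Markov's inequality with $\lambda=sm$ then yields

$$P\big(\pi_a(X)\le(1-s)\bar\pi_a\big)\le e^{-s^2m\bar\pi_a/2}.$$

This is at most $\eta$ when $\bar\pi_a\ge s/k$.

Discard the other actions, whose total weight is at most $s$. Play a remaining action with probability $\rho_a\propto\bar\pi_a$, so that $\rho_a\le\bar\pi_a/(1-s)$. The regret within the class is

$$\sum_a\rho_a\,\mathbb E\,\ell(X,a)\le(1-s)^{-2}\,\mathbb E\sum_a\pi_a(X)\,\ell(X,a)+\eta.$$

The best single action does at least as well. Averaging over classes gives (4). ∎

*Proof of (b).* Put $\alpha=1/(2p)$ and $N=\lfloor(4\eta)^{-1/2}\rfloor$. Let $X=(X_1,\dots,X_n)$ be uniform on $\{1,\dots,N\}^n$. Let $Z=(Z_1,\dots,Z_n)$, where $Z_i$ is a random set containing $X_i$, and each other symbol independently with probability $\alpha$. Given $X_i$, the law of $Z_i$ has divergence $\log(1/\alpha)$ from the law that includes every symbol independently with probability $\alpha$. Hence $I[X;Z]\le n\log(2p)$.

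Suppose $M$ satisfies (4). Fix $i$ and symbols $a\ne a'$. For each class $E$, put

$$w_E=\min\{P(E,X_i=a),\,P(E,X_i=a')\},\qquad w=\sum_Ew_E.$$

Choose $\phi(X)\in[-1,1]$ that is nonnegative on $\{X_i=a\}$, nonpositive on $\{X_i=a'\}$, and zero elsewhere. Scale it so that its positive and negative parts both integrate to $w_E$ over each $E$. Define a task by $P(Y=1\mid X)=(1+\phi(X))/2$. The regret of the wrong prediction at $x$ is $|\phi(x)|$.

On $E$, either prediction incurs total regret $w_E$, so $\Delta[Y\mid M]=w$. Predicting $1$ exactly when $a\in Z_i$ incurs regret $\alpha w$. Thus (4) gives $w\le w/2+\eta$, that is, $w\le2\eta$.

The error of the best guess of $X_i$ from $M$ is at most the sum of $w$ over all unordered pairs of symbols. This is at most $N^2\eta\le1/4$. By independence of the coordinates and Fano's inequality,

$$H[M]\ge\sum_iI[X_i;M]\ge n\big(\tfrac34\log N-\log2\big)\ge\tfrac n4\log(1/\eta)$$

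for all sufficiently small $\eta$. ∎
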